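# THE PRICE OF AN UNKNOWN PATH LENGTH HAS A DIFFERENT EXPONENT IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an online learner sees only heavy-tailed gradients, one algorithm is optimal against all comparator paths at once, and its regret does not depend on the dimension. We ask what becomes of this guarantee when the learner also sees the loss it incurs. The regret falls, but the guarantees for short and long paths begin to compete. We determine the trade-off between static and dynamic regret, up to logarithmic factors, for every moment order $p\in(1,2]$ and every fixed dimension $d$. For $p<2$ its exponent increases strictly with $d$. For example, let $p=3/2$ and require static regret $\widetilde O(\sqrt T)$. The optimal regret against paths of bounded length is then $T^{3/5}$ on a segment, $T^{8/13}$ on a disc and $T^{18/29}$ on a three-dimensional ball. The exponents tend to $5/8$, whereas gradients alone give $2/3$. Our algorithm is not told the path length, and one high-probability event covers every prefix and every path. The upper bound confines the comparator to smaller subspaces, one dimension at a time. The lower bound hides one sign in each coordinate, with each sign masking those before it.

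## 1 INTRODUCTION

A learner often knows the loss it has just paid even when its gradient is unreliable. In differentiable simulation, for example, first-order estimates can be much less stable than rewards (Suh et al., 2022). In a changing environment, such a learner should use both observations without knowing how fast the environment moves.

The gradient-only problem is well understood. Let $A$ be one plus the comparator's path length, and let $q=(p-1)/p$. With unit scales, the optimal regret is of order $T^{1/p}A^q$. Aggarwal (2026) attains it in expectation. Anonymous (2027) attains it on a single event that covers all paths, including those chosen in hindsight. That paper notes that its lower bound depends on withholding loss values. Its uniform criterion then raises a question: *if the values are revealed, can one algorithm still be optimal for all paths, and if not, what must it give up?*

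We answer this question in every fixed dimension. Table 1 illustrates the result.

- For any static-regret target $B_0\ge\sqrt T$, we give an algorithm that meets the target and has a simultaneous bound for every path. At $B_0=\sqrt T$, this bound is never worse than the gradient-only rate by more than logarithms. For $p<2$, it is polynomially better on short paths.
- We prove that no algorithm meeting the target can do better at any path length between $1$ and $T$, apart from logarithms.
- The trade-off has a different exponent in each dimension, although the losses are convex.

**Table 1:** Rates at $p=3/2$ in fixed dimension, without logarithms. Both rates in a row belong to the same algorithm.

| Reference | Feedback | Needs path length | Static | Path length 1 |
|---|---|---|---|---|
| Zhao et al. (2021) | values | no | $T^{3/4}$ | $T^{3/4}$ |
| Liu et al. (2025) | values | yes | $T^{2/3}$ | $T^{2/3}$ |
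| Aggarwal (2026); Anonymous (2027) | gradients | no | $T^{2/3}$ | $T^{2/3}$ |
| This paper, $d=1,2,3$ | both | no | $T^{1/2}$ | $T^{3/5},\ T^{8/13},\ T^{18/29}$ |

## 2 RELATED WORK

### 2.1 Dynamic regret and the cost of adaptation

Path-length bounds originate with Zinkevich (2003). Zhang et al. (2018) showed that adapting to the path length is free with exact gradients. Zhao et al. (2021) and Liu et al. (2025) study value feedback. In finite-armed bandits, guarantees against different comparators can conflict (Lattimore, 2015). In particular, an adaptive adversary rules out simultaneously optimal static and switching regret (Marinov & Zimmert, 2021; Qian & Wei, 2026). These are the closest precedents for our lower bound. They involve neither gradients nor the geometry of a convex domain.

### 2.2 Exploration, betting, and concealment

Solving a game in each round is the exploration-by-optimization method (Lattimore & György, 2021; Foster et al., 2022). Our game also borrows from fixed share (Herbster & Warmuth, 1998), defensive forecasting (Vovk et al., 2005), and the protection of a running maximum (Dawid et al., 2011). The clipping offset in the wealth update follows Anonymous (2027).

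Testing a convex function along rays through a level set comes from Bubeck & Eldan (2016) and Lattimore (2020). Our lower bound uses control functions for differences of convex functions (cf. Hartman, 1959). Its adversary centres each signal at the observer's posterior mean, like the informed trader of Kyle (1985). The main new steps are the induction on dimension and the matching family of losses.

## 3 SETTING: LOSS VALUES WITH HEAVY-TAILED GRADIENTS

### 3.1 Notation

Fix $T\ge2$. For $u_{1:n}\in\mathcal X^n$, write

$$P_n=\sum_{t=2}^n\|u_t-u_{t-1}\|,\qquad A_n=1+P_n,\qquad R_n(u)=\sum_{t\le n}\big[f_t(x_t)-f_t(u_t)\big].$$

Let $\delta\in(0,1/2]$ and $\ell=\log(8T/\delta)$. Constants $C$ depend only on $(d,p)$, and $a\lesssim b$ means $a\le C\ell^Cb$. Define

$$\Sigma_k=\sum_{i=1}^k(p-1)^{-i},\qquad \alpha_d=\frac{\Sigma_d}{2\Sigma_d+1},\qquad \varphi(\epsilon,\nu)=\epsilon+\min\Big\{\nu^q,\ \epsilon\Big(\frac{\nu^p}{\epsilon^{p+2}}\Big)^{\alpha_d}\Big\}.$$

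Thus $\alpha_1=1/(p+1)$, $\alpha_2=p/(p^2+1)$, and $\alpha_d\uparrow1/2$. Also $\varphi(\epsilon,K\nu)\le K\varphi(\epsilon,\nu)$ for $K\ge1$.

### 3.2 Interaction protocol and assumptions

In round $t$, the environment chooses $f_t$ using the entire past and its own randomness. The learner then draws $x_t$ and observes $f_t(x_t)$ and one vector $\widehat g_t$. We write $\mathbb E_{t-1}$ for expectation given the past and $f_t$.

**Assumption 1 (Domain).** $\mathcal X\subset\mathbb R^d$ is a convex body of diameter at most $1$.

**Assumption 2 (Losses).** Each $f_t$ is convex and $1$-Lipschitz, with $|f_t|\le1$.

**Assumption 3 (Noise).** Given the past, $f_t$ and the learner's draws, the mean $g_t$ of $\widehat g_t$ is a subgradient at $x_t$ with $\|g_t\|\le1$. Under the same conditioning, $\mathbb E\|\widehat g_t-g_t\|^p\le1$.

Other fixed positive scales change only constants. The timing matters, however. An environment that saw $x_t$ first, as in Anonymous (2027), could replace $f_t$ by $f_t-f_t(x_t)$ and make every observed value zero.

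## 4 ALGORITHM: EXPLORATION FINANCED BY BETS

The inputs are $\mathcal X,T,p,\delta$ and a target $B_0\in[\sqrt T,T]$. Put $\epsilon=B_0/T$ and $J=\lceil\log_2T\rceil$. The learner forecasts its next observations, and accounts representing possible comparator locations bet against the forecasts.

### 4.1 Smoothing, chains, and pools

Having selected $x$, the learner plays $(1-1/T)x+\xi/T$, where $\xi$ is a fresh draw from a smooth density supported inside $\mathcal X$. Define

$$\tilde f_t(x)=\mathbb E_\xi f_t\big((1-1/T)x+\xi/T\big).$$

This function belongs to the class $\mathcal C$ of $C^1$ functions satisfying Assumption 2. There are two observation *channels*. The value $f_t(x_t)$ is unbiased for $\tilde f_t(x)$, and we give it exponent $s=2$. The vector $(1-1/T)\widehat g_t$ is unbiased for $\nabla\tilde f_t(x)$, and we give it exponent $s=p$.

Let $\mathcal N\subset\mathcal X$ be a $2^{-J}$-net with at most $(5T)^d$ points. A *chain* is a sequence $z=(z^0,\dots,z^J)$ in $\mathcal N$ with $\|z^j-z^J\|\le4\cdot2^{-j}$.

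Comparator *classes* are indexed by $A\in\{0,1,2,4,\dots,2^J\}$, where $0$ stands for static comparators. Their allowances are

$$e_0=\Lambda\epsilon,\qquad e_A=\Lambda\varphi(\epsilon,A/T)\quad(A\ge1),$$

with $\Lambda=C\ell^C$ sufficiently large. Each class $A\ge1$ has a *pool* for every channel and every $j\le J$. The pool contains one *account* for each prefix $z^{0:j}$ and has *price* $2^{-j}Te_A/A$. Class $0$ has a single value pool, with $j=J$ and price $Te_0$.

### 4.2 Bets and wealth

A *move* consists of a point $x$, a forecast of norm at most $1$ for each channel, and a bet $b_k$ with $\|b_k\|\le1/144$ for each account $k$.

In the channel of account $k$, let $O$ be the observation, $\hat\mu$ the forecast, and $\mu$ the mean $f(x)$ or $\nabla f(x)$. With $[\cdot]$ denoting clipping to $[-1/4,1/4]$, set

$$y_k=\langle b_k,\mu-\hat\mu\rangle,\qquad G_k=y_k-144\|b_k\|^s,\qquad M_k=1+\big[\langle b_k,O-\hat\mu\rangle\big]-36\|b_k\|^s.$$

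Initially, one unit of wealth is divided equally among the pools, and equally within each pool. Let $V_t$ be the total wealth before round $t$, and let $\pi_{t,k}$ be the share held by account $k$. Put

$$X_t=V_t^{1/(5\ell)},\qquad X_t^*=\max_{t'\le t}X_{t'},\qquad \omega_t=X_t/\sqrt{X_t^*}.$$

### 4.3 The round game

An opponent chooses $f\in\mathcal C$, a class $A$ and a chain $z$. Write $\mathcal P(z)$ for the account of pool $\mathcal P$ that matches $z$. The learner pays

$$\Gamma_t=f(x)-f(z^J)-e_A-\sum_{\mathcal P\text{ of class }A}\operatorname{price}(\mathcal P)\,G_{\mathcal P(z)}+\omega_t\sum_k\pi_{t,k}y_k. \tag{1}$$

**Algorithm 1.** For $t=1,\dots,T$:

1. Choose a distribution on moves whose expected payment is at most $(J+3)\epsilon$ against every $(f,A,z)$. Lemma 2 shows that one exists.
2. Draw a move, play its smoothed point, and observe both channels.
3. Multiply the wealth of each account $k$ by $M_k$.
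4. Spread a fraction $1/T$ of each account's wealth equally over its pool.

The algorithm establishes an attainable rate. We do not claim that it is efficient.

## 5 MAIN RESULTS: ONE EXPONENT FOR EACH DIMENSION

### 5.1 The main bound

Define

$$\mathcal B_d(B_0,A)=T\varphi\Big(\frac{B_0}T,\frac AT\Big)=B_0+\min\Big\{T^{1/p}A^q,\ B_0\Big(\frac{T^2A^p}{B_0^{p+2}}\Big)^{\alpha_d}\Big\}.$$

**Theorem 1 (Uniform upper bound).** *Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 satisfies the following for all $n\le T$ and all paths:*

$$R_n(u)\lesssim B_0\quad\text{if }P_n=0,\qquad R_n(u)\lesssim\mathcal B_d(B_0,A_n)\quad\text{in general}.$$

### 5.2 Lower bound and tightness

**Theorem 2 (Matching lower bound).** *Let $\mathcal X$ be the ball of diameter $1$ centred at $0\in\mathbb R^d$. Let $1\le P\le T$, $\sqrt T\le B_0\le T$ and $B_1\ge B_0$. Suppose an algorithm ensures, in every environment and with probability at least $1/2$, that*

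$$R_T(0)\le B_0\qquad\text{and}\qquad R_T(u)\le B_1\ \text{ whenever }P_T\le P.$$

*Then $B_1\ge\mathcal B_d(B_0,1+P)/(C\log^C(2T))$.*

At $B_0=\sqrt T$ and $P=1$, the optimal regret is therefore

$$\widetilde\Theta\big(T^{\frac12+(1-\frac p2)\alpha_d}\big).$$

For $p<2$, this exponent increases strictly to $1-p/4$, which is below $1/p$. The dimension disappears from the exponent when $B_0=B_1$, where the trade-off ends at $T^{2/(p+2)}A^{p/(p+2)}$. Thus the dependence on $d$ comes from serving different path lengths at once.

### 5.3 Where the dimension enters

Both proofs use the same sequence of scales. Given $\epsilon,\nu\in(0,1]$, put

$$\gamma=\nu/\epsilon,\qquad r=\epsilon(\nu^p/\epsilon^{p+2})^{\alpha_d},\qquad \epsilon_*=\nu^{p/(p+2)}.$$

The quantity $r$ decreases in $\epsilon$. At $\epsilon=\epsilon_*$ it equals $\epsilon_*\le\nu^q$. The essential range is

$$\epsilon\le\epsilon_*,\qquad r\le\nu^q. \tag{2}$$

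In this range, Lemma A.1 supplies loss levels $c_i$ and distances $W_i=\gamma/c_i$ with

$$\epsilon=c_0\le\dots\le c_d=r\le c_{d+1},\qquad r=W_i^{1/p}(\gamma c_{i-1})^q=W_i(c_{i-1}c_i)^q. \tag{3}$$

Informally, the comparator moves at speed $\nu$, and the learner can spend $\epsilon$ per round on exploration. Consider a coordinate that switches between $\pm W_i$ and creates a slope $r/W_i$. Gradients cannot track it if that slope appears only at points costing more than $c_{i-1}$. Values cannot track it if its effect never exceeds $c_i$. One coordinate therefore hides the comparator across one interval $[c_{i-1},c_i]$, and $d$ coordinates cover $d$ consecutive intervals.

## 6 CONCLUSION

Loss values improve comparator-uniform regret under heavy tails, but adapting to the path length is no longer free. We determined its price in every fixed dimension. The lower bound uses an adaptive environment and a path that depends on the feedback. We leave open the trade-off for oblivious losses, path lengths in $(0,1)$, sharp logarithmic factors, and efficient algorithms.

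## A AUXILIARY TOOLS

Symbols introduced inside a proof are local to it.

**Lemma A.1 (Scales).** *Under (2), there are $c_i$ satisfying (3) for $1\le i\le d+1$. Moreover $W_1\le1$, $r^2\le c_1$ and $W_d\ge r$.*

*Proof.* Let $\lambda=\gamma^p/r^2=(\gamma^p/\epsilon^2)^{1/(2\Sigma_d+1)}\ge1$, so that $r=\epsilon\lambda^{\Sigma_d}$. Set $\Sigma_0=0$, $\Sigma_{-1}=-1$ and $c_i=r\lambda^{-\Sigma_{d-i}}$.

The identity $(p-1)\Sigma_k=1+\Sigma_{k-1}$ gives $c_i=(\gamma/r)^pc_{i-1}^{p-1}$, which is (3). Next, $W_1=(r/\nu^q)^p\le1$, so $\gamma\le c_1\le r\le1$. Hence $r^2\le\gamma^p\le\gamma\le c_1$ and $W_d=\gamma/r\ge r$. □

Call a random point $U\in\mathcal X$ *resolved* by finite $\sigma$-fields $\mathcal G_0\subset\dots\subset\mathcal G_J$ if it is $\mathcal G_J$-measurable and its range on each atom of $\mathcal G_j$ has diameter at most $8\cdot2^{-j}$. The endpoint of a random chain is resolved by its prefixes.

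**Lemma A.2 (Chaining).** *Let $U$ be resolved, let $s\in(1,2]$, and put $s'=s/(s-1)$. Suppose $\mathbb E\|\mathbb E[Z\mid\mathcal G_j]\|^{s'}\le2^j\eta$ for every $j$. If $v$ is $K$-Lipschitz and bounded by $K$, then*

$$|\mathbb E\langle Z,v(U)\rangle|\le C\ell\,(K\eta)^{1/s'}\big(\mathbb E\|v(U)\|\big)^{1/s}.$$

*Proof.* Write $v(U)=\sum_{j=0}^JD_j$, where $D_0=\mathbb E[v(U)\mid\mathcal G_0]$ and the other terms are martingale differences. Then $\|D_j\|\le16K2^{-j}$ and $\mathbb E\|D_j\|\le2\mathbb E\|v(U)\|$. Consequently,

$$\|D_j\|_{L^s}\le(16K2^{-j})^{1/s'}(2\mathbb E\|v(U)\|)^{1/s}.$$

Apply Hölder's inequality to $\mathbb E\langle\mathbb E[Z\mid\mathcal G_j],D_j\rangle$ and sum. □

We use Theorem 3 of Lattimore (2020), which states the following. Let a convex body $\mathcal K\subset\mathbb R^d$ contain a unit ball, and put $m=1/((n+1)\operatorname{diam}(\mathcal K)^2)$. Consider the $n$-Lipschitz, $m$-strongly convex functions from $\mathcal K$ to $[0,1]$. For any such $\bar f$ and any finitely supported random $F$ in this class, some probability measure $\rho$ satisfies

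$$\int\bar f\,d\rho-\mathbb E\min F\le\frac1n+\Big(\beta\int\mathbb E(F-\bar f)^2d\rho\Big)^{1/2},\qquad\beta=O\big(d^4\log(nd/m)\big). \tag{4}$$

**Lemma A.3 (Static comparators).** *Let $\bar f\in\mathcal C$, and let $F\in\mathcal C$ be random with finite support. If $\mathbb E(F-\bar f)^2\le\eta(\bar f-\min\bar f+\epsilon)$ pointwise, then $\min\bar f-\mathbb E\min F\le6/T+\epsilon+C\ell\eta$.*

*Proof.* By John's theorem, an affine image of $\mathcal X$ lies between the centred balls of radii $1$ and $d$. The inverse map is a contraction. In these coordinates, replace each function $g$ by $(1+g)/4+m\|x\|^2/2$ and apply (4) with $n=T$. This gives (4) for the original functions, with $6/T$ in place of $1/n$.

Writing $c=\int\bar f\,d\rho-\min\bar f$, we conclude from $\sqrt{\beta\eta(c+\epsilon)}\le c+\epsilon+\beta\eta/4$. □

## B PROOFS OF THE UPPER BOUND

### B.1 Removing one dimension at a time

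Suppose $0\in\mathcal X$, and let $\bar f\ge0$ be convex and $C^1$ with $\bar f(0)=0$. For $\kappa,c>0$, define on $\mathbb R^d$

$$\bar F(x)=\min_{y\in\mathcal X}\{\bar f(y)+\kappa\|x-y\|\},\qquad H_c=\{\bar F\le c\}.$$

The function $\bar F$ is convex. The convex body $H_c$ contains the ball of radius $c/\kappa$, and $H_c\subset2H_{c/2}$. Let $\|\cdot\|_c$ be the norm with unit ball $H_c-H_c$. For a subspace $L$, write $u=u^\parallel+u^\perp$ for the orthogonal decomposition.

The next lemma bounds any convex function from below using its values and gradients at a few points of low cost.

**Lemma 1 (A Lipschitz certificate).** *Suppose $c/\kappa\le a\le1$ and*

$$\|z\|_c\le\|z\|/a\qquad\text{for all }z\in L. \tag{5}$$

*There are at most $C$ points $y\in\mathcal X$, each with $\bar f(y)\le c$, and functions $S,\beta_y,v_y$ such that every convex $C^1$ function $f$ and every $u\in\mathcal X$ satisfy*

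$$f(u)\ge\frac{cS(u)}{8d}-C\big(c+\kappa\|u^\perp\|\big)+\sum_y\Big[\beta_y(u)(f-\bar f)(y)+\big\langle v_y(u),\nabla(f-\bar f)(y)\big\rangle\Big].$$

*These functions have the following properties:*

- $2\|u^\parallel\|_c+\|u^\perp\|/a\le S(u)\le C/a$;
- *$\beta_y$ is $C/a$-Lipschitz and $|\beta_y|\le CS$;*
- *$v_y$ is $C$-Lipschitz and $\|v_y\|\le C(\|u^\perp\|+cS/\kappa)$.*

*Proof.* For $x\in H_c$, let $x^*$ attain the minimum defining $\bar F(x)$. Then $\bar f(x^*)\le c$ and $\|x-x^*\|\le c/\kappa$. First-order optimality gives

$$\bar f(x^*)+\langle\nabla\bar f(x^*),z-x^*\rangle\ge\bar F(x)-\kappa\|z-x\|\qquad(z\in\mathcal X). \tag{6}$$

*Test points.* John's theorem supplies an inner product $(\cdot,\cdot)$, with norm $|\cdot|$ and unit ball $E$, such that $o+E\subset H_c\subset o+dE$ for some $o$. Thus $2\|z\|_c\le|z|\le2d\|z\|_c$. Let $e$ range over an orthonormal basis for this inner product and its negatives.

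Choose at most $C$ points $\theta\in E$ and a $C$-Lipschitz partition of unity $(\chi_\theta)$ on $E$, with $\chi_\theta$ supported within $1/(16d^2)$ of $\theta$. Put $x_\theta=o/4+t_\theta\theta$, with $t_\theta$ chosen as follows:

- If $|\theta|\ge1/2$, choose $t_\theta>0$ so that $x_\theta\in\partial H_c$.
- Otherwise, take $t_\theta=1/4$.

Since $(o+E)/4\subset H_c\subset o/4+2dE$, we always have $x_\theta\in H_c$ and $t_\theta\in[1/4,4d]$. The test points are $0$, the $x_\theta^*$, and the $(o+e)^*$.

*The inequality.* Set

$$S=8d+|u^\parallel|+\|u^\perp\|/a,\qquad \hat u=u^\parallel/S.$$

Whenever $\chi_\theta(\hat u)>0$, define

$$\lambda=\frac{t_\theta}S\le\frac12,\qquad\mu_e=\frac1{8d}+\frac{t_\theta}2(\theta-\hat u,e)\ge0.$$

Then $\sum_e\mu_e=1/4$ and $x_\theta=\lambda u^\parallel+\sum_e\mu_e(o+e)$. The point $z=\lambda u+\sum_e\mu_e(o+e)^*$ lies in $\mathcal X$. Bound $f(z)$ above by convexity and below by the tangent at $x_\theta^*$. This gives

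$$\lambda f(u)\ge\mathcal L_\theta(f):=f(x_\theta^*)+\langle\nabla f(x_\theta^*),z-x_\theta^*\rangle-\sum_e\mu_ef((o+e)^*)-(\tfrac34-\lambda)f(0).$$

By (6), the triangle inequality, and $\bar F(o+e)\le c$,

$$\mathcal L_\theta(\bar f)\ge\bar F(x_\theta)-c/4-\lambda\kappa\|u^\perp\|.$$

If $|\theta|\ge1/2$, then $\bar F(x_\theta)=c$, so $\mathcal L_\theta(\bar f)/\lambda\ge cS/(8d)-\kappa\|u^\perp\|$.

Otherwise $|\hat u|\le3/4$, so $S\le4(8d+\|u^\perp\|/a)$. Using $c/a\le\kappa$, we get

$$\mathcal L_\theta(\bar f)/\lambda\ge-cS-\kappa\|u^\perp\|\ge cS-64dc-9\kappa\|u^\perp\|.$$

Write $\mathcal L_\theta(f)=\mathcal L_\theta(\bar f)+\mathcal L_\theta(f-\bar f)$, divide by $\lambda$, and average with weights $\chi_\theta(\hat u)$. This proves the inequality.

*The coefficients.* Each $\beta_y$ has the form $S\psi(\hat u)$, plus $1$ when $y=0$. Each $v_y$ is a sum of terms $\chi_\theta(\hat u)u^\perp+(c/\kappa)S\psi(\hat u)$. Here every $\psi$ is bounded by $C$ and is $C$-Lipschitz.

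By (5), $S$ is $C/a$-Lipschitz, and $\hat u$ has local Lipschitz constant $C/(aS)$ as a map into $(\mathbb R^d,|\cdot|)$. The product rule, together with $\|u^\perp\|\le aS$ and $c/\kappa\le a$, gives the stated properties. □

**Proposition 1 (Undetectable gains are small).** *Let $(f,U)$ have finite support, with $f\in\mathcal C$ and $U$ resolved. Let $\bar f\in\mathcal C$, $\epsilon\in(0,1]$ and $\nu>0$. Suppose that, for all $x$ and $j$, both*

$$\mathbb E\big|\mathbb E[f(x)\mid\mathcal G_j]-\bar f(x)\big|^2\qquad\text{and}\qquad\mathbb E\big\|\mathbb E[\nabla f(x)\mid\mathcal G_j]-\nabla\bar f(x)\big\|^{1/q}$$

*are at most $2^j\nu\big(1+(\bar f(x)-\min\bar f)/\epsilon\big)$. Then $\min\bar f-\mathbb Ef(U)\lesssim\varphi(\epsilon,\nu)$.*

*Proof.* Translate the domain and the values so that $\min\bar f=\bar f(0)=0$. If $\nu\ge1$, then $\varphi\ge1$ and the claim is trivial. Assume $\nu<1$ and $\mathbb Ef(U)<0$.

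We have $f(U)\ge f(0)+\langle\nabla(f-\bar f)(0),U\rangle$. Lemma A.2 therefore gives

$$-\mathbb Ef(U)\lesssim\sqrt\nu+\nu^q\lesssim\nu^q.$$

If $\epsilon>\epsilon_*$, we may replace $\epsilon$ by $\epsilon_*$, since this preserves the hypothesis and $\varphi(\epsilon_*,\nu)\le2\epsilon$. It remains to prove $-\mathbb Ef(U)\lesssim r$ under (2).

For $i=d,d-1,\dots,0$, we maintain a subspace $L$ of dimension $i$ with

$$R:=\mathbb E\operatorname{dist}(U,L)\lesssim W_{i+1}.$$

Initially $L=\mathbb R^d$. At step $i$, take $\kappa=r/W_{i+1}$ and $a=\gamma/r=W_d\le1$. Then $\kappa a=c_{i+1}$, so (5) holds at $c=c_{i+1}$. Let $c$ be the first term of the sequence $\min\{2^kc_i,c_{i+1}\}$, $k\ge0$, at which (5) holds.

Take expectations in Lemma 1 and write $\bar S=\mathbb ES(U)$. At each test point, Lemma A.2 applies with $\eta=2\gamma c$. By (3), $(\gamma c)^q\kappa^{-1/p}=(rc/c_i)^q$. Hence

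$$\mathbb Ef(U)\ge\frac{c\bar S}{8d}-C(c+\kappa R)-C\ell\sqrt{rc\bar S}-C\ell\Big(\frac{rc}{c_i}\Big)^q(\kappa R+c\bar S)^{1/p}.$$

We have $\kappa R\lesssim r$, and both $r$ and $c$ are at most $rc/c_i$. Young's inequality now yields

$$-\mathbb Ef(U)+\frac{c\bar S}{16d}\lesssim\frac{rc}{c_i}. \tag{7}$$

If $c=c_i$, this proves the claim. That case must occur by step $i=0$, because (5) is vacuous for $L=\{0\}$.

If $c>c_i$, then (7) gives $\bar S\lesssim r/c_i$. Condition (5) fails at some level in $[c/2,c)$, so there is a unit vector $v\in L$ with $\|v\|_c>1/(2a)$. Choose a linear functional $\phi$ with $|\phi|\le\|\cdot\|_c$ and $\phi(v)=\|v\|_c$. Then $L'=L\cap\ker\phi$ has dimension $i-1$, and

$$\operatorname{dist}(u,L')\le\|u^\perp\|+\frac{|\phi(u^\parallel)|}{\phi(v)}\le aS(u).$$

Thus $\mathbb E\operatorname{dist}(U,L')\lesssim ar/c_i=W_i$, which continues the induction. □

### B.2 The game and the uniform event

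**Lemma 2 (Value of the game).** *For sufficiently large $\Lambda=C\ell^C$, step 1 of Algorithm 1 has a measurable solution.*

*Proof.* The moves form a compact set, and (1) is continuous in the move. The minimax theorem of Fan (1953) exchanges minimum and supremum for a bi-affine payoff that is continuous on the minimizer's compact convex set. It therefore suffices to answer every finitely supported prior on $(f,A,z)$ with expected payment at most $N\epsilon$, where $N=J+2$ is the number of classes.

The remaining slack $\epsilon$ ensures measurability. The payment is uniformly Lipschitz in the vector $\omega_t\pi_t$, so we can round this vector to a countable grid and fix one solution at each grid point.

Given a prior, put $\bar f=\mathbb Ef$ and always forecast $\bar f(x)$ and $\nabla\bar f(x)$. Each $y_k$ then has mean zero, so the last term of (1) vanishes in expectation. For classes with positive probability, define

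$$r_A=\min\bar f-\mathbb E[f(z^J)\mid A],\qquad H=\max_A\mathbb P(A)(r_A-e_A).$$

Playing a minimizer of $\bar f$ without betting costs at most $NH$. We may thus assume $H>\epsilon$. Fix a maximizing class $A$ and put $\tau=r_A/e_A>1$.

Consider a point $x$ and one pool of this class. Let $D$ be the conditional mean of $\mu-\hat\mu$ given the class and the matching account. Each account bets in the direction of its own $D$, with size $(\|D\|/288)^{1/(s-1)}\le1/144$. All other pools bet zero. The expected payment is at most

$$\bar f(x)-\min\bar f+NH-C^{-1}\operatorname{price}\cdot\mathbb P(A)\,\mathbb E[\|D\|^{s'}\mid A].$$

Suppose this is positive for every $x$ and every pool. Since $\mathbb P(A)\ge H/r_A$ and $H>\epsilon$,

$$\mathbb E[\|D\|^{s'}\mid A]\le CN\tau\,\frac{e_A}{\operatorname{price}}\Big(1+\frac{\bar f(x)-\min\bar f}\epsilon\Big).$$

If $A\ge1$, apply Proposition 1 conditionally on the class, with $\nu=CN\tau A/T$. It gives $r_A\lesssim\tau\varphi(\epsilon,A/T)$.

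If $A=0$, apply Lemma A.3 to $\mathbb E[f\mid A,z]$, with $\eta=CN\tau/(T\epsilon)\le CN\tau\epsilon$. It gives $r_0\lesssim\tau\epsilon$.

In both cases $r_A=\tau e_A$ forces $\Lambda\lesssim1$, with an implied factor independent of $\Lambda$. This is a contradiction once $\Lambda$ is large enough. □

Evaluate $y_k$ and $G_k$ at $f=\tilde f_t$, and define

$$\bar G_t(k)=\mathbb E_{t-1}G_k,\qquad \bar y_t=\mathbb E_{t-1}\sum_k\pi_{t,k}y_k,\qquad Q_n=\sqrt{X_{n+1}^*}.$$

**Lemma 3 (Control of all accounts).** *With probability at least $1-\delta/2$, the following holds for every $n\le T$. Every sequence $k_{1:n}$ of accounts in one pool, with $m$ changes, satisfies*

$$\sum_{t\le n}\bar G_t(k_t)\le10\ell\log Q_n+C\ell^2(m+1). \tag{8}$$

*Moreover,*

$$\sum_{t\le n}\omega_t\bar y_t\ge\ell Q_n-10\ell. \tag{9}$$

*Proof.* Condition on the move, and put $Z=\langle b_k,O-\hat\mu\rangle$ and $\beta=36\|b_k\|^s\le1/4$. Then $\mathbb E|Z|^s\le\beta/4$. Since $|[Z]-Z|\le4|Z|^s$ and $[Z]^2\le|Z|^s$,

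$$|\mathbb E([Z])-y_k|\le\beta,\qquad\mathbb E([Z]-\beta)^2\le\beta.$$

Also $M_k\in[1/2,5/4]$. Using $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, we obtain

$$\mathbb EM_k\le1+y_k,\qquad\mathbb EM_k^{-1}\le1-G_k. \tag{10}$$

*Proof of (8).* The initial wealth and the sharing rule define a Markov law $\Pi$ on account sequences. A sequence with $m$ changes has $\log(1/\Pi)\le C\ell^2(m+1)$, and

$$V_{n+1}=\sum_{k_{1:n}}\Pi(k_{1:n})\prod_{t\le n}M_{t,k_t}.$$

By (10), the process

$$\sum_{k_{1:n}}\Pi(k_{1:n})\prod_{t\le n}\frac{e^{\bar G_t(k_t)}}{M_{t,k_t}}$$

is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $e^\ell$ except with probability $\delta/8$. Retaining one term in each of these two sums gives

$$\sum_{t\le n}\bar G_t(k_t)\le\log V_{n+1}+2\log(1/\Pi)+\ell.$$

Since $\log V_{n+1}\le10\ell\log Q_n$, this proves (8).

*Proof of (9).* Put $\vartheta=1/(5\ell)$ and $Z_t=(X_{t+1}/X_t-1)/\vartheta$. For $0\le\lambda\le1/2$, the function $x\mapsto\exp(\lambda(x^\vartheta-1)/\vartheta)$ is concave on $(0,5/4]$, because $\lambda x^\vartheta\le1-\vartheta$. Its tangent at $1$, together with (10), gives $\mathbb E_{t-1}e^{\lambda Z_t}\le e^{\lambda\bar y_t}$.

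Apply Ville's inequality with $\lambda_t=\min\{1/2,2^{-i}\omega_t\}$ for each $i=1,\dots,T$. Except with probability $\delta/8$, all the sums $\sum_{t\le n}\lambda_t(Z_t-\bar y_t)$ are at most $\ell$. We have $\omega_t\le Q_n\le2^{T-1}$, so we can choose $i$ with $2Q_n\le2^i\le4Q_n$. This gives

$$\sum_{t\le n}\omega_t(Z_t-\bar y_t)\le4\ell Q_n.$$

Finally, the potential $\Psi_t=\sqrt{X_t^*}+X_t/\sqrt{X_t^*}$ satisfies

$$\Psi_{t+1}-\Psi_t\le\frac{X_{t+1}-X_t}{\sqrt{X_t^*}}=\vartheta\omega_tZ_t.$$

This is an equality unless a new maximum is reached, in which case it follows from the arithmetic–geometric mean inequality. Hence $\sum_{t\le n}\omega_tZ_t\ge5\ell(Q_n-2)$, and (9) follows. □

*Proof of Theorem 1.* Let $\tilde x_t$ be the point selected before smoothing. The maximal Azuma inequality gives, with probability at least $1-\delta/2$,

$$\sum_{t\le n}\big[\tilde f_t(\tilde x_t)-\mathbb E_{t-1}\tilde f_t(\tilde x_t)\big]\le C\sqrt{T\ell}\qquad(n\le T).$$

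Fix an outcome in this event and in that of Lemma 3. Only now choose $n$ and $u_{1:n}$.

For each $j$, start $z_1^j$ at a net point nearest to $u_1$. Keep it until its distance from $u_t$ exceeds $2\cdot2^{-j}$, and then reset it to a nearest net point. Each $z_t$ is a chain. Between resets the path travels at least $2^{-j}$, so the prefix $z_t^{0:j}$ changes at most $2^{j+1}P_n$ times. Smoothing and replacing $u_t$ by $z_t^J$ alter the regret by at most a constant.

Choose class $0$ if $P_n=0$, and otherwise a class $A\in[A_n,2A_n)$. In each of its pools, the matching account sequence has $\operatorname{price}\cdot(m+1)\le3Te_A$. The prices sum to at most $4Te_A$.

The guarantee in step 1 holds for all classes and chains simultaneously. Sum it along $(\tilde f_t,A,z_t)$ and apply (8) and (9):

$$R_n(u)\le C\sqrt{T\ell}+(J+3)B_0+C\ell^3Te_A+\ell\big(40Te_A\log Q_n-Q_n\big).$$

For $K\ge1$, we have $K\log Q-Q\le K\log K$. Therefore $R_n(u)\lesssim Te_A$, which gives both claims. □

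## C PROOF OF THE LOWER BOUND

### C.1 Convex losses with nested signs

For $\theta\in\{\pm1\}^d$, let $y_\theta=(5\theta_1,\dots,5^d\theta_d)$.

**Lemma 4 (Each sign masks its predecessors).** *Let $T^{-1/2}\le\rho_0\le\dots\le\rho_d=1$. There are $L=C\log^C(2T)$, a fixed function $\bar F$, and functions $\Delta_i$ parametrized by $\theta\in\{\pm1\}^d$ and $m\in[-1/2,1/2]^d$, with the following properties on the cube $\|y\|_\infty\le5^{d+1}\sqrt T$.*

1. *The functions $\bar F$, $\Delta_i$ and $F=\bar F+\sum_i\Delta_i$ are $C^1$, are $L$-Lipschitz, and vanish at $0$.*
2. *$F$ is convex, $F(y_\theta)\le-1$, and $\bar F(y)\ge\|y\|/L-\rho_0/2$.*
3. *$\Delta_i$ depends only on $y_{\le i},\theta_{\le i},m_{\le i}$. Its average is zero when $\theta_i$ is drawn with mean $m_i$.*
4. *$|\Delta_i|\le L\rho_i$. For $i\ge2$, $\Delta_i$ vanishes on $\|y\|\le\rho_{i-1}/6$.*

*Proof.* We first build Lipschitz functions on a cube five times larger.

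*A product rule.* Say that $N$ *controls* $G$ if $N+G$ and $N-G$ are convex. Suppose that $G$ is $L_0$-Lipschitz, vanishes at $0$, and is controlled by $N$. Let $h$ be smooth away from $0$, with $|h|\le2$ and $\|\nabla^kh\|\le C\|y\|^{-k}$ for $k=1,2$. Assume also that $hG=0$ on $\|y\|\le\rho_0$.

Then $hG$ is $CL_0$-Lipschitz. Away from $0$, its distributional Hessian is $h\nabla^2G$ plus a function of norm at most $CL_0/\|y\|$.

Put $\tau=1/\log(3T)$ and $E(y)=\|y\|^{1+\tau}/\tau$. This convex function is $C\log(2T)$-Lipschitz on the cube, and $\nabla^2E\succeq I/(C\|y\|)$ for $\|y\|\ge\rho_0/2$. Hence $2N+CL_0E$ controls $hG$. The same rule applies in any initial set of coordinates.

*First coordinate.* Put $\iota_i=1/(1+m_i\theta_i)\in[2/3,2]$. Multiplying by $\iota_i$ turns an average over $\theta_i$ with mean $m_i$ into the uniform average. Start with

$$\psi_1=|y_1|-2\theta_1y_1,\qquad\bar\Phi_1=|y_1|,\qquad G_1=\iota_1\psi_1-\bar\Phi_1.$$

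We maintain that $G_i$ satisfies property 3 and is controlled by a nonnegative function of $y_{\le i}$ that does not depend on $(\theta,m)$. Both functions vanish at $0$ and have polylogarithmic Lipschitz constants. For $i=1$, the control is $|y_1|$.

*Adding a coordinate.* Fix a smooth cutoff $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Fix also a smooth odd function $\eta:\mathbb R\to[-1,1]$ that equals $1$ on $[1,\infty)$. For $i<d$, put $R=\|y_{\le i}\|$ and $b=\theta_{i+1}y_{i+1}$, and define

$$\Delta_i=\chi(R/\rho_i)G_i,\qquad H_i=G_i-\Delta_i,\qquad D=-(1-\eta(b/R))H_i.$$

The function $D$ is supported on the closed set $Z=\{R\ge\rho_i,\ b\le R\}$. The factor $\eta(b/R)$ extends smoothly to $\mathbb R^{i+1}\setminus\{0\}$ and is homogeneous of degree zero. Two applications of the product rule give a common control $N\ge0$ for $H_i$ and $D$. It is independent of $(\theta,m)$, vanishes at $0$, and has a polylogarithmic Lipschitz bound $L'\ge1$.

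With $M=5^{d+1}L'$, set

$$\Phi=\big(N+M(3R-b-\rho_i)\big)_+,\qquad\psi_{i+1}=D+\Phi.$$

The open set $\{\Phi>0\}$ contains $Z$. On this set, $\psi_{i+1}$ equals $D+N$ plus a convex function. Outside $Z$, it equals the convex function $\Phi$. Thus $\psi_{i+1}$ is locally convex everywhere, and hence convex.

At $y_\theta$ we have $3R-b\le-1$ and $N\le M$, so $\psi_{i+1}(y_\theta)=0$. Also $D$, $H_i$ and $\Phi$ vanish on $\|y_{\le i+1}\|\le\rho_i/5$.

Let $\bar\Phi_{i+1}$ be the uniform average of $\Phi$ over $\theta_{i+1}$. It does not depend on $(\theta,m)$. Since $\eta$ is odd, the uniform average of $\psi_{i+1}$ is $\bar\Phi_{i+1}-H_i$. Therefore

$$G_{i+1}=\iota_{i+1}\psi_{i+1}+H_i-\bar\Phi_{i+1}$$

satisfies property 3 and vanishes on $\|y_{\le i+1}\|\le\rho_i/5$. It is controlled by $3N+5\bar\Phi_{i+1}$, which completes the inductive step.

*Last cutoff.* Put $\Delta_d=\chi(\|y\|/5^{d+1})G_d$ and $H_d=G_d-\Delta_d$. Choose $N$ and $M$ for $H_d$ as above, and set

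$$\bar\Phi_{d+1}=\big(N+M(\|y\|-2\cdot5^d)\big)_+,\qquad\psi_{d+1}=\bar\Phi_{d+1}-H_d.$$

The same local argument shows that $\psi_{d+1}$ is convex. It vanishes at $0$ and at $y_\theta$. The definitions now telescope:

$$F:=\frac{\|y\|}{\|y_\theta\|}+\sum_{i\le d}\iota_i\psi_i+\psi_{d+1}=\underbrace{\frac{\|y\|}{\|y_\theta\|}+\sum_{i\le d+1}\bar\Phi_i}_{\bar F}+\sum_{i\le d}\Delta_i.$$

Here $\|y_\theta\|$ does not depend on $\theta$. The function $F$ is convex, and $F(y_\theta)=1-5\iota_1<-2$. Each $\Delta_i$ is Lipschitz, vanishes at $0$, and is supported on $\|y_{\le i}\|\le C\rho_i$, so $|\Delta_i|\le L\rho_i$.

Finally, convolve every function with the same mollifier of radius $\rho_0/(100L)$, and subtract its value at $0$. This preserves convexity, the dependence on coordinates, and all linear identities. After doubling $L$, properties 1–4 hold. □

### C.2 Proof of Theorem 2

Take $\delta=1/2$ in the notation $\lesssim$. With $L$ from Lemma 4, set

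$$\varsigma^{-2}=8\log(32T),\qquad K=\frac{2d^25^{d+1}L}\varsigma,\qquad\nu=\frac{P}{40000\,dKLT},\qquad\epsilon=\frac{B_0}T.$$

Since $(1+P)/T\lesssim\nu$, it suffices to show $T\varphi(\epsilon,\nu)\lesssim B_1$. This is immediate if $\epsilon\ge\epsilon_*$.

Otherwise, if $r>\nu^q$, increase $\epsilon$ until $r=\nu^q$. In either case, (2) now holds and $T\epsilon\ge B_0$. It remains to prove $Tr\lesssim B_1$.

**Step 1: losses and oracle.** Use Lemma 4 with $\rho_i=c_i/r$, in the coordinates $y_i(x)=5^{d+1}x_i/W_i$. Lemma A.1 shows that $y(\mathcal X)$ lies in the required cube. Put $r'=r/K$. The signs $\theta_t$ and parameters $m_t$ are specified in Step 2. Set

$$f_t(x)=r'F(y(x);\theta_t,m_t)+\zeta_t,\qquad\zeta_t\sim N(0,\varsigma^2)\text{ independently}.$$

By (3), $f_t$ is $1/2$-Lipschitz. It satisfies Assumption 2 unless $|\zeta_t|>1/2$, and this happens in some round with probability at most $1/16$.

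We analyse the Gaussian version, extending the learner arbitrarily to out-of-range observations. The admissible environment follows this version until the first large $\zeta_t$, and uses zero losses and zero gradients from that round on.

Define the comparator by $y(u_t)=y_{\theta_t}$. It lies in $\mathcal X$, and a change of the $i$-th sign moves it by at most $W_i$. Moreover,

$$f_t(u_t)\le f_t(0)-r'. \tag{11}$$

At the played point, put

$$z_t=6r\|y(x_t)\|+\epsilon,\qquad\pi_i=c_{i-1}c_i,\qquad v_i=2d^2\pi_i^{-q}\nabla_x(r'\Delta_i).$$

Since $\Delta_i$ uses only the first $i$ coordinates, (3) gives $\|v_i\|\le1$. Call $i$ *active* if $c_{i-1}\le z_t$. By property 4, $v_i=0$ for inactive $i$.

For each active $i$ and each signed coordinate vector $e$, the oracle selects the label $(i,e)$ with probability

$$\frac{\pi_i}{2d^2}\big(1+\langle v_i,e\rangle\big)$$

and returns $\nabla_x(r'\bar F)+\frac12\pi_i^{-1/p}e$. With the remaining probability, it selects an empty label and returns $\nabla_x(r'\bar F)$. The mean is $\nabla f_t(x_t)$. The added vector has $L^p$ norm at most $1/2$, so Assumption 3 holds.

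Let $O_t$ consist of the label and $Y_t=r'\sum_i\Delta_i(y(x_t))+\zeta_t$. The learner's feedback is a function of $(x_t,O_t)$.

**Step 2: a sign is redrawn when it becomes predictable.** The initial signs are independent and uniform. Let $\mathcal H_t^i$ be generated by $(x_s,O_s)_{s<t}$ and the first $i$ signs at all times up to $t$. Define recursively

$$m_{t,i}=\mathbb E[\theta_{t,i}\mid\mathcal H_t^{i-1}],\qquad m'_{t,i}=\mathbb E[\theta_{t,i}\mid\mathcal H_t^{i-1},x_t,O_t].$$

If $|m'_{t,i}|>1/2$, draw $\theta_{t+1,i}$ afresh and uniformly. Otherwise keep its value.

The updates of the first $i-1$ signs use only $\mathcal H_t^{i-1}$, $x_t$, $O_t$ and fresh coins. Consequently,

$$m_{t+1,i}=m'_{t,i}\mathbf 1\{|m'_{t,i}|\le1/2\}, \tag{12}$$

so Lemma 4 applies in every round. Given $\mathcal H_t^0$, the play $x_t$ is independent of the signs. Property 3 therefore shows that, for $j>i$, both $\Delta_j(y(x_t))$ and $v_j$ have mean zero given $(\mathcal H_t^i,x_t)$.

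**Step 3: information about sign $i$.** Fix $x_t$, and let $P_0$ be the law of $O_t$ when every $\Delta_j$ is replaced by zero. Put

$$\mathsf a=\frac{r'}\varsigma\sum_j\Delta_j(y(x_t)),\qquad\mathsf v=\big(\sqrt{\pi_j}\,v_j/d\big)_{j\le d}.$$

For two hidden states, the inner product in $L^2(P_0)$ of their likelihood ratios is

$$e^{\mathsf a\mathsf a'}\big(1+\langle\mathsf v,\mathsf v'\rangle\big).$$

The $j$-th summand of $\mathsf a$ has magnitude at most $\min\{z_t,c_j\}/d$. For active $j$, we have $\pi_j\le c_j\min\{z_t,r\}$. Thus $\mathsf a^2$ and $\|\mathsf v\|^2$ are at most $r\min\{z_t,r\}\le1$.

Conditioning on $(\mathcal H_t^i,x_t)$ removes the terms with $j>i$. The conditional means of $\mathsf a$ and $\mathsf v$ therefore have squared norm at most $z_tc_i$.

Let $P_i$ be the law of $O_t$ given $(\mathcal H_t^i,x_t)$. Average the inner product over two conditionally independent hidden states. Using

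$$e^x(1+w)\le1+x+w+x^2+2|xw|\qquad(|x|,|w|\le1),$$

we obtain

$$\chi^2(P_i\|P_0)\le2z_tc_i+3r^3z_t\le5z_tc_i,$$

where the last step uses $r^2\le c_1$. Mutual information is at most the expected divergence from any reference law. Together with Pinsker's inequality, this gives

$$\mathbb E\big[(m'_{t,i}-m_{t,i})^2\mid\mathcal H_t^{i-1},x_t\big]\le10z_tc_i. \tag{13}$$

**Step 4: little exploration means a short path.** Put $\Xi=61KLT\epsilon$ and $I_t=\mathbf 1\{\sum_{s\le t}z_s\le\Xi\}$. By (12),

$$(m'_{t,i})^2\ge m_{t+1,i}^2+\tfrac14\mathbf 1\{\text{sign }i\text{ is redrawn after round }t\}.$$

Multiply by $I_t$, take expectations and sum. The indicators decrease in $t$, and $I_t$ is determined by $x_{1:t}$. The increment $m'_{t,i}-m_{t,i}$ is conditionally centred. The squared means therefore telescope, and (13) bounds the expected number of these redraws by $40c_i\Xi$.

Hence the expected movement of $u$ over rounds with $I_t=1$ is at most

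$$\sum_i40W_ic_i\Xi=40d\gamma\Xi=2440\,dKL\nu T\le P/16.$$

Except with probability $1/16$, therefore, $\sum_tz_t\le\Xi$ implies $P_T\le P$.

**Step 5: small static regret means little exploration.** We have

$$R_T(0)=r'\sum_t\bar F(y(x_t))+\mathsf M,\qquad\mathsf M=\sum_tY_t-\sum_t\zeta_t.$$

The $Y_t$ are martingale differences for the filtration generated by the plays and the $O_t$. The $\zeta_t$ are independent and centred. All these increments have second moment at most $1$. Thus $\|\mathsf M\|_{L^2}\le2\sqrt T$, and $|\mathsf M|\le8\sqrt T$ except with probability $1/16$.

The three exceptional events in Steps 1, 4 and 5 have total probability at most $3/16$. The algorithm's guarantee fails with probability at most $1/2$. Choose an outcome outside all four events.

On this outcome, $r'\sum_t\bar F(y(x_t))\le B_0+8\sqrt T\le9T\epsilon$. Property 2 then gives $\sum_tz_t\le\Xi$, so $P_T\le P$. Finally, (11) and $\bar F\ge-1/2$ yield

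$$B_1\ge R_T(u)\ge R_T(0)+r'T\ge r'T/2-8\sqrt T.$$

Since $B_1\ge\sqrt T$, we conclude that $Tr\le18KB_1$. □
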